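\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of the limit theorem for characterization based exponentiality tests under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cupari\'c and Milo\v sevi\'c obtained the null distributions of their exponentiality tests for censored data from the weak convergence of a weighted $U$-empirical process. We give a short, self-contained proof of this convergence. It rests on one moment inequality for the Kaplan-Meier estimator and on a deterministic expansion in $L^2$, and uses no limit theorem for $U$-statistics or for censored data. Only the first of the four original integrability conditions is assumed.
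\end{abstract}

\section{Introduction}

If two independent lifetimes have the same exponential distribution, then their absolute difference and twice their minimum have that distribution too. These properties underlie the characterizations of \cite{puri} and \cite{desu}. For complete samples, they were turned into exponentiality tests in \cite{mo} by comparing empirical Laplace transforms.

In lifetime studies, however, a part of the sample is commonly right censored. \cite{cm} extended the tests to such data using inverse probability of censoring weights (IPCW), as in \cite{robins} and \cite{datta}. Their main result, Theorem 2.1, states that the resulting $U$-empirical process has a Gaussian limit. The difficulty is that the weights are estimated, and they are large precisely where few observations remain.

Several general tools address this difficulty. Weak convergence of the Kaplan-Meier estimator on the whole line is due to \cite{gill} and \cite{ying}, and the central limit theorem for its integrals to \cite{stute} and \cite{akritas}. Double integrals were studied in \cite{bose} and \cite{fr}. The last paper is the closest to our problem. It combines the theorem of Akritas with double stochastic integrals, and it treats one kernel at a time, so tightness of a process would need a further argument. Another possibility is to integrate the von Mises decomposition by parts, as in \cite{bz}. That method takes as its input a limit theorem for the estimated distribution function in a weighted supremum norm.

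This paper has two goals. The first is to prove the theorem of \cite{cm} without any of these limit theorems. We borrow the integration by parts from \cite{bz}, but measure the error of the Kaplan-Meier estimator in $L^2(0,\infty)$. A single second moment calculation then gives the linearization, the bound for the quadratic term and tightness. The second goal is to show that two of the four original conditions can be dropped, while the other two are equivalent.

Section \ref{sec:stat} recalls the statistics, states the results and compares the two proofs. The proofs are collected in the Appendix.

\section{Test statistics and their limiting distributions}\label{sec:stat}

Let the lifetimes $X'_1,\dots,X'_n$ be i.i.d.\ with distribution function $F$, and put $S=1-F$. The censoring times $C_1,\dots,C_n$ are i.i.d.\ and independent of the lifetimes. As in \cite{cm}, their distribution function $G$ on $\mathbb R^+=[0,\infty)$ is absolutely continuous, and $K_c=1-G$ is positive everywhere. The data are $X_i=\min(X_i',C_i)$ and $\delta_i=I(X_i'\le C_i)$. Put $Y_i(u)=I(X_i\ge u)$, $Y=\sum_iY_i$, and
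\[
\widehat K_c(u-)=\prod_{X_i<u}\Big(1-\frac{1-\delta_i}{Y(X_i)}\Big).
\]
Let $\psi(x,y)=|x-y|$ (Puri-Rubin) or $\psi(x,y)=2\min(x,y)$ (Desu). For $t\ge0$ define
\[
h(x,y;t)=\frac{e^{-tx}+e^{-ty}}2-e^{-t\psi(x,y)},\qquad
\widehat U_c(t)=\frac1{\binom n2}\sum_{i<j}\frac{h(X_i,X_j;t)\delta_i\delta_j}{\widehat K_c(X_i-)\widehat K_c(X_j-)}.
\]
For $a>0$, the test statistics are
\[
\widehat J_{c,a}=\int_0^\infty\widehat U_c(t)e^{-at}dt,\qquad
\widehat M_{c,a}=\int_0^\infty\widehat U_c^2(t)e^{-at}dt.
\]

To describe the limit, let $\Lambda_c=-\ln K_c$, $N_i^c(u)=I(X_i\le u,\delta_i=0)$ and $M_i^c(u)=N_i^c(u)-\int_0^uY_i\,d\Lambda_c$. With $h_1(x;t)=Eh(x,X_1';t)$, set
\[
\omega(u;t)=\frac1{P(X_1\ge u)}\int_u^\infty h_1(x;t)dF(x),\qquad
\zeta_i(t)=\frac{h_1(X_i;t)\delta_i}{K_c(X_i-)}+\int_0^\infty\omega(u;t)dM_i^c(u).
\]
The space $C(\mathbb R^+)$ carries the topology of uniform convergence on bounded intervals.

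\begin{theorem}\label{main}
Let $F(x)=1-e^{-x/\mu}$, $x>0$, for some $\mu>0$, and assume that
\begin{equation}\label{cond}
\kappa=\int_0^\infty\frac{dF(u)}{K_c(u-)}<\infty.
\end{equation}
Then, for either choice of $\psi$, $\{\sqrt n\,\widehat U_c(t)\}$ converges weakly in $C(\mathbb R^+)$ to a centered Gaussian process $\{\eta(t)\}$ with
\[
cov(\eta(t_1),\eta(t_2))=4E(\zeta_1(t_1)\zeta_1(t_2)),\qquad t_1,t_2\in\mathbb R^+.
\]
Moreover,
\begin{equation}\label{rep}
\sup_{t\ge0}\frac1{1+t}\Big|\sqrt n\,\widehat U_c(t)-\frac2{\sqrt n}\sum_{i=1}^n\zeta_i(t)\Big|\overset P\to0.
\end{equation}
\end{theorem}

Since \eqref{rep} covers the whole half-line, the limits of the test statistics follow under the same condition.

\begin{theorem}\label{stats}
Under the assumptions of Theorem \ref{main}, for every $a>0$,
\[
\sqrt n\,\widehat J_{c,a}\overset D\to\int_0^\infty\eta(t)e^{-at}dt,\qquad
n\widehat M_{c,a}\overset D\to\int_0^\infty\eta^2(t)e^{-at}dt.
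\]
\end{theorem}

\begin{remark}
Condition \eqref{cond} is condition a) of \citet[Theorem 2.1]{cm}, so Theorem \ref{main} contains that result. Their condition b) is $\int SK_c^{-2}dG<\infty$. It is equivalent to a), because $1/K_c(u)=1+\int_0^uK_c^{-2}dG$ and Tonelli's theorem give
\begin{equation}\label{ab}
\kappa=1+\int_0^\infty\frac S{K_c^2}\,dG=1+\int_0^\infty\frac S{K_c}\,d\Lambda_c.
\end{equation}
Their conditions c) and d) insert a factor $u^2$ into a) and b). This is a real restriction: for $\mu=1$ and $K_c(u)=(1+u/2)^2e^{-u}$ we have $\kappa=2$, while c) fails.
\end{remark}

\begin{remark}
The proof in \cite{cm} projects the $U$-statistic with known weights. It then accounts for the estimation of the weights by successive approximations, using the whole-line theorems of Gill and Ying and the Nelson-Aalen estimator. Tightness is proved separately, from moments of increments and conditions c) and d). Below, the effect of estimating the weights is controlled by inequality \eqref{key}, and uniformity in $t$ comes from deterministic bounds.
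\end{remark}

\begin{remark}
Several ingredients of our proof are known. The martingale $L_0$ below is the one used by \cite{gill}. The identity between IPCW and Kaplan-Meier weights is in \cite{satten}, and the two forms of the influence function that we match at the end are those of \cite{akritas} and \cite{robins}. A product-limit estimator with risk sets enlarged by one, as in \eqref{key}, was used by \cite{ksv}, and related mean square bounds for the Kaplan-Meier estimator were obtained by \cite{yang}. Whatever we need of these results is derived below.
\end{remark}

\section*{Appendix -- Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Dividing all times by $\mu$ and replacing $t$ by $\mu t$, we may assume that $S(x)=e^{-x}$. Write $K=K_c$. This function is continuous, $P(X_1\ge u)=S(u)K(u)$ and $\kappa=\int_0^\infty (S/K)du$. Almost surely the $X_i$ are positive and distinct. The norm and inner product of $L^2((0,\infty),dx)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

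Let $N_i(u)=I(X_i\le u,\delta_i=1)$ and $M_i(u)=N_i(u)-\int_0^uY_i(v)dv$, and let $N,M,N^c,M^c$ denote sums over $i$. We use the filtration generated by all $N_i$ and $N_i^c$, and the following basic facts (see \citealp[Chapters 1 and 2]{fh}). If $H$ is predictable and bounded by a constant on $[0,x]$, then
\begin{equation}\label{mart}
E\int_0^xH\,dM=E\int_0^xH\,dM^c=0,\qquad E\Big(\int_0^xH\,dM\Big)^2=\int_0^xE(H^2Y)\,du.
\end{equation}

Let $T=\max_iX_i$. We take the Kaplan-Meier estimator of $S$ and continue it exponentially beyond $T$:
\[
\widehat S(x)=\prod_{X_i\le x}\Big(1-\frac{\delta_i}{Y(X_i)}\Big),\qquad
\widetilde S(x)=\widehat S(x)\frac{S(x)}{S(x\wedge T)},\qquad D=\widetilde S-S.
\]
Put $V(u)=\widehat S(u-)I(u\le T)$ and $W=nV/Y$, with $0/0=0$. Both processes are bounded and predictable. The numbers $Y(X_i)$ with $X_i<u$ are $n,n-1,\dots,Y(u)+1$, so by telescoping
\begin{equation}\label{tele}
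\widehat S(u-)\widehat K_c(u-)=\prod_{X_i<u}\Big(1-\frac1{Y(X_i)}\Big)=\frac{Y(u)}n,\qquad
\prod_{X_i<u}\Big(1+\frac1{Y(X_i)}\Big)=\frac{n+1}{Y(u)+1}.
\end{equation}
Thus $W(u)=1/\widehat K_c(u-)$ for $u\le T$. The probability distribution $\widetilde F=1-\widetilde S$ has mass $w_i=\delta_iW(X_i)/n$ at $X_i$, and its remaining mass $m=\widehat S(T)$ lies beyond $T$.

The proof consists of:
\begin{enumerate}
\item proving that, for every $u\ge0$ and every $n$,
\begin{equation}\label{key}
E\Big(\frac{n+1}{Y(u)+1}V^2(u)\Big)\le\frac{S(u)}{K(u)};
\end{equation}
\item deducing that $\sqrt nD$ is close in $L^2$ to a normalized i.i.d.\ sum, and that $m$ and $\sum_iw_i^2$ are negligible;
\item approximating $\widehat U_c(t)$ by a linear functional of $D$;
\item identifying the limit.
\end{enumerate}

\noindent\underline{The proof of 1:}
For $b\in\{0,1\}$ let
\[
L_b(x)=\frac{K^b(x\wedge T)}{S(x\wedge T)}\prod_{X_i\le x}\Big(1+\frac{b(1-\delta_i)-\delta_i}{Y(X_i)}\Big).
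\]
Between observations and before $T$ we have $dL_b=L_b(du-b\,d\Lambda_c)$. Adding the jumps gives
\begin{equation}\label{L}
dL_b(u)=L_b(u-)\frac{I(u\le T)}{Y(u)}\big(b\,dM^c(u)-dM(u)\big).
\end{equation}
Since $L_b(0)=1$ and $0\le L_b(x)\le2^ne^x$, \eqref{mart} yields $EL_b(x)=1$.

By \eqref{tele}, on the event $\{u\le T\}$,
\[
\frac{n+1}{Y(u)+1}V^2(u)=\prod_{X_i<u}\Big(1-\frac{\delta_i}{Y(X_i)}\Big)^2\Big(1+\frac1{Y(X_i)}\Big)
\le\prod_{X_i<u}\Big(1+\frac{1-2\delta_i}{Y(X_i)}\Big)=\frac{S(u)}{K(u)}L_1(u-).
\]
Indeed, the factors with $\delta_i=0$ agree, and for $\delta_i=1$ we use $(1-z)(1+z)\le1$. Outside this event $V(u)=0$. As $L_1(u-)=L_1(u)$ almost surely, taking expectations proves \eqref{key}.

\medskip\noindent\underline{The proof of 2:}
For $H$ as in \eqref{mart} for every $x$, define
\[
(AH)(x)=-\frac{S(x)}{\sqrt n}\int_0^x\frac HS\,dM.
\]
By \eqref{mart}, Tonelli's theorem and $\int_u^\infty S^2dx=S^2(u)/2$,
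\begin{equation}\label{iso}
E\|AH\|^2=\frac12\int_0^\infty E(H^2Y/n)\,du.
\end{equation}
Since $L_0=\widetilde S/S$, equation \eqref{L} says that $\sqrt nD=AW$. We compare this with $\xi_n=A(1/K)$, for which $E\|\xi_n\|^2=\kappa/2$. We claim that
\begin{equation}\label{three}
E\|\sqrt nD-\xi_n\|^2\to0,\qquad nE\sum_{i=1}^nw_i^2\le2\kappa,\qquad nEm^2\to0.
\end{equation}

Fix $u$, omit it from the notation, and put
\[
\varepsilon_n=E\frac{nV^2}{Y(Y+1)}.
\]
By \eqref{key}, $\varepsilon_n\le S/K$. Also $\varepsilon_n\to0$, because $0\le V\le I(Y\ge1)$ and $Y$ is binomial with parameters $n$ and $SK>0$, whence
\[
\varepsilon_n\le E\frac{3n}{(Y+1)(Y+2)}\le\frac{3n}{(n+1)(n+2)(SK)^2}.
\]
Writing $\frac1Y=\frac1{Y+1}+\frac1{Y(Y+1)}$ and using \eqref{key} again, we get
\begin{equation}\label{second}
E(W^2Y/n)=E(nV^2/Y)\le\frac SK+\varepsilon_n\le\frac{2S}K.
\end{equation}
Further, $E\widetilde S=S\,EL_0=S$ and $\widetilde S\le1$, so $EV=E(\widetilde S\,I(u\le T))\ge S-P(T<u)$. Therefore
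\[
E\Big(\Big(W-\frac1K\Big)^2\frac Yn\Big)=E(W^2Y/n)-\frac{2EV}K+\frac SK
\le\min\Big\{\frac{3S}K,\ \varepsilon_n+\frac{2P(T<u)}K\Big\}.
\]
The first bound is integrable in $u$, and the second tends to zero since $P(T<u)=(1-SK)^n$. Dominated convergence in \eqref{iso}, with $H=W-1/K$, proves the first claim in \eqref{three}.

For the other two, note that $m=V(T)$ if the last observation is censored, and $m=0$ otherwise. Hence \eqref{mart}, monotone convergence and \eqref{second} give
\begin{align*}
nE\sum_{i=1}^nw_i^2&=\frac1nE\int_0^\infty W^2dN=\int_0^\infty E(W^2Y/n)\,du\le2\kappa,\\
nEm^2&=nE\int_0^\infty V^2I(Y=1)\,dN^c=\int_0^\infty E\big(nV^2I(Y=1)\big)\,d\Lambda_c\le2\int_0^\infty\varepsilon_n\,d\Lambda_c.
\end{align*}
The last integral tends to zero by dominated convergence, in view of $\varepsilon_n\le S/K$ and \eqref{ab}.

\medskip\noindent\underline{The proof of 3:}
This part is deterministic. We have $\widehat U_c(t)=\frac n{n-1}\sum_{i\ne j}w_iw_jh(X_i,X_j;t)$. The points $(X_i,X_j)$, $i\ne j$, carry mass $(1-m)^2-\sum_iw_i^2$ under the probability measure $\widetilde F\otimes\widetilde F$. As $|h|\le1$,
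\begin{equation}\label{UV}
\Big|\widehat U_c(t)-\iint h\,d\widetilde F\,d\widetilde F\Big|\le\frac1{n-1}+2m+\sum_{i=1}^nw_i^2.
\end{equation}
The signed measure $\nu=d\widetilde F-dF$ has total mass zero and exponentially decaying tails, and $\nu((x,\infty))=D(x)$. By Fubini's theorem,
\begin{equation}\label{parts}
\int\varphi\,d\nu=\int_0^\infty\varphi'(x)D(x)dx
\end{equation}
whenever $\varphi$ has a bounded continuous derivative. Also $\iint h\,dF\,dF=0$, because $\psi(X_1',X_2')$ has distribution $F$. So, with $g_t(x)=\frac\partial{\partial x}h_1(x;t)$, which is computed below,
\begin{equation}\label{mises}
\iint h\,d\widetilde F\,d\widetilde F=2\langle g_t,D\rangle-Q(t),\qquad Q(t)=\iint e^{-t\psi(x,y)}d\nu(x)d\nu(y).
\end{equation}
Clearly $g_0=0$ and $Q(0)=0$. We check that, for both kernels and all $s,t\ge0$,
\begin{equation}\label{kernel}
|Q(t)|\le2t\|D\|^2,\qquad\|g_t-g_s\|\le2|t-s|^{1/2}.
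\end{equation}
Let $e_t(x)=te^{-tx}$, $x\ge0$, and note that $\|e_t-e_s\|^2=\frac{(t-s)^2}{2(t+s)}\le\frac12|t-s|$ for $t\ne s$.

For the Desu kernel, $e^{-2t\min(x,y)}=1-\int_0^\infty e_{2t}(v)I(x>v)I(y>v)dv$. Hence
\[
Q(t)=-\int_0^\infty e_{2t}(v)D^2(v)dv,\qquad g_t=-\tfrac12e_t+e_{2t}e_1,
\]
and \eqref{kernel} follows from $0\le e_{2t}\le2t$ and $0\le e_1\le1$.

For the Puri-Rubin kernel and $t>0$, we use the characteristic function of the Cauchy law. Together with \eqref{parts} and Plancherel's identity, it gives
\[
0\le Q(t)=\int_{\mathbb R}\Big|\int e^{izx}d\nu(x)\Big|^2\frac{t\,dz}{\pi(t^2+z^2)}
\le\frac t\pi\int_{\mathbb R}\Big|\int_0^\infty e^{izx}D(x)dx\Big|^2dz=2t\|D\|^2.
\]
Differentiating $Ee^{-t|x-X_1'|}=\int_0^xe^{-t(x-v)}e^{-v}dv+\frac{e^{-x}}{1+t}$, we find
\[
g_t=-\tfrac12e_t+e_t*e_1-\tfrac t{1+t}e_1.
\]
Convolution with the probability density $e_1$ does not increase the norm, and $|\frac t{1+t}-\frac s{1+s}|\le\min(1,|t-s|)\le|t-s|^{1/2}$. Thus $\|g_t-g_s\|\le\frac5{2\sqrt2}|t-s|^{1/2}$, and \eqref{kernel} is proved.

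\medskip\noindent\underline{The proof of 4:}
Let $Z_n(t)=2\langle g_t,\xi_n\rangle$. From \eqref{UV}, \eqref{mises} and \eqref{kernel},
\[
|\sqrt n\,\widehat U_c(t)-Z_n(t)|\le\sqrt n\Big(\frac1{n-1}+2m+\sum_{i=1}^nw_i^2\Big)+4\sqrt t\,\|\sqrt nD-\xi_n\|+\frac{2t}{\sqrt n}\|\sqrt nD\|^2.
\]
By \eqref{three} and $E\|\xi_n\|^2=\kappa/2$, it follows that
\begin{equation}\label{close}
\sup_{t\ge0}\frac{|\sqrt n\,\widehat U_c(t)-Z_n(t)|}{1+t}\overset P\to0.
\end{equation}
Moreover, $Z_n(0)=0$ and $|Z_n(t)-Z_n(s)|\le4\|\xi_n\|\,|t-s|^{1/2}$, where $\|\xi_n\|=O_p(1)$. By the Arzel\`a-Ascoli theorem, $\{Z_n\}$ is tight in $C(\mathbb R^+)$.

It remains to express $Z_n$ through the $\zeta_i$. Fix $t$ and omit it from $h_1$ and $\omega$. Integration by parts gives $\int_u^\infty g_tS\,dx=-h_1(u)S(u)+\int_u^\infty h_1dF$. The paths of $M$ have finite variation and are constant after $T$, so Fubini's theorem applies and yields
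\[
Z_n(t)=\frac2{\sqrt n}\sum_{i=1}^n\int_0^\infty\Big(\frac{h_1}K-\omega\Big)dM_i.
\]
By the definition of $\omega$, we have $d\omega=\omega\,(du+d\Lambda_c)-(h_1/K)du$ and $\omega(0)=\iint h\,dF\,dF=0$. Consequently
\[
\zeta_i(t)-\int_0^\infty\Big(\frac{h_1}K-\omega\Big)dM_i
=\int_0^{X_i}\frac{h_1}K\,du+\int_0^\infty\omega\,d(M_i+M_i^c)
=\omega(X_i)-\int_0^{X_i}d\omega=0.
\]
Hence $Z_n(t)=\frac2{\sqrt n}\sum_i\zeta_i(t)$, and \eqref{close} is \eqref{rep}.

The definition of $\xi_n$ and this identity are also valid for $n=1$, so $\zeta_1(t)=\langle g_t,\xi_1\rangle$. Thus $E\zeta_1^2(t)\le2\kappa t$, and $E\zeta_1(t)=0$ by \eqref{mart} and Fubini's theorem. The $\zeta_i$ are i.i.d., so by the multivariate central limit theorem the finite-dimensional distributions of $Z_n$ tend to centered normal laws with covariance $4E(\zeta_1(t_1)\zeta_1(t_2))$. Together with tightness, this shows that $Z_n$ converges weakly to $\eta$ in $C(\mathbb R^+)$. By \eqref{close}, so does $\sqrt n\,\widehat U_c$.
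\end{proof}

\begin{proof}[Proof of Theorem \ref{stats}]
Again let $\mu=1$, and let $p\in\{1,2\}$. For each $k$, Theorem \ref{main} and the continuous mapping theorem give
\[
\int_0^k(\sqrt n\,\widehat U_c(t))^pe^{-at}dt\overset D\to\int_0^k\eta^p(t)e^{-at}dt.
\]
Since $E\eta^2(t)\le8\kappa t$, the right-hand side converges almost surely, as $k\to\infty$, to the integral over $\mathbb R^+$. By \eqref{close} and $|Z_n(t)|\le4\sqrt t\,\|\xi_n\|$, the variables $B_n=\sup_t|\sqrt n\,\widehat U_c(t)|/(1+t)$ are bounded in probability. The part omitted on the left is at most $B_n^p\int_k^\infty(1+t)^pe^{-at}dt$ in absolute value. As $k\to\infty$, this tends to zero in probability uniformly in $n$, and both assertions follow.
\end{proof}

\end{document}
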